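# SPAR: Fitting Piecewise Constant Additive Models at Rate $k^{3/2+\varepsilon}/n$ under Arbitrary Gaussian Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

We present SPAR, a polynomial-time estimator for piecewise constant additive models with $k$ jumps in $p$ features. We assume a Gaussian copula design, a light-tailed response, and total variation at most $np$. The marginals and the correlation matrix are unknown, and the matrix may be singular. For every fixed $\varepsilon>0$, SPAR has risk $k^{3/2+\varepsilon}/n$ up to logarithmic factors. It also locates isolated jumps at the one-dimensional change-point rate, up to logarithmic factors.

If sparse PCA with a negative spike is hard, no polynomial-time estimator reaches the minimax rate $k/n$: the exponent of $k$ must be at least $6/5$. SPAR matches this bound on a class of separated models. In general, any exponent below $3/2$ would improve polynomially on the LASSO sample bound for sparse linear regression with an arbitrary Gaussian design.

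## 1 Introduction

Piecewise constant additive models (PCAMs) predict a response by a sum of step functions, one per feature. They are valued because their jumps can be inspected. Liu and Mazumder [1] introduced FAST, a greedy framework for fitting them. In their experiments, correlated features degrade several feature selection methods and can hide a real discontinuity, while FAST is largely unaffected.

Is such robustness possible in principle? If a model has $k$ jumps, exhaustive search attains risk about $k/n$ under any correlation. Published $1/n$ guarantees for efficient methods assume a well-conditioned design, and correlated features violate that assumption. We remove it for Gaussian copulas and show that computation then has a polynomial price in $k$. Our estimator is SPAR (Screening and PAired Refitting).

**Main Contributions** (under Assumptions A1–A3 of §2.1, ignoring logarithmic factors)

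- SPAR has risk $k^{3/2+\varepsilon}/n$ for every correlation matrix. Jumps may lie at arbitrary thresholds and arbitrarily close together (Theorem 1).
- Under a published hardness assumption for sparse PCA, no efficient estimator has an exponent below $6/5$. On $k^{-2/5}$-separated models, $6/5$ is the exact exponent (Corollary 1).
- An exponent below $3/2$ would beat the LASSO sample bound for sparse linear regression under arbitrary Gaussian correlation (Corollary 2).
- Correlated features cannot mask an isolated discontinuity. A jump of size $a$ is located to within $1/(na^2)$, whatever the value of $k$ (Theorem 3).

We describe the framework in §2, its computational limits in §3, and discontinuities in §4. Proofs are in the appendix.

### 1.1 Why Jumps?

Linear terms in correlated features can cancel almost exactly, and this makes sparse linear regression difficult. Jumps are harder to cancel. Under a Gaussian copula, a jump in one feature looks smooth when viewed from a different feature, at scales finer than the distance between the two. Fine-scale structure therefore reveals where the jumps are.

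The difficulty is that many small jumps can form a staircase that imitates a linear term. We bound how much signal $k$ jumps can hide, in this or any other way.

### 1.2 Existing Guarantees

Without conditions on the design, total variation estimators have risk bounds of order $n^{-1/2}$ [2, 3]. The faster rates in [3] require a compatibility condition. Analyses of screening with decision stumps assume independent features or a marginal signal [4, 5].

For ill-conditioned linear regression, Kelner et al. [6] handle known covariances with few outlying eigenvalues, and Chandrasekaran et al. [7] handle random supports. Both find a small set of variables outside which the signal has small $\ell_1$ norm. We borrow this plan, but our covariance and support are both worst-case. Our second stage is the orthogonal greedy algorithm analyzed in [8], and our first adapts wavelet jump detection [9]. Our lower bound builds on the hard linear instances of [10, 11].

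## 2 SPAR Framework

### 2.1 Estimation Problem

We observe $2n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Let $L=\log(np)\ge2$, and let $\|\cdot\|$ be the population $L^2$ norm. The symbols $c,C,C_1,\dots$ denote absolute constants. We write $A\lesssim B$ for $A\le L^CB$, and $\asymp$ for equality up to absolute constant factors.

A *stump* is an indicator $1\{X_j>t\}$ or its complement. We include the constants $0$ and $1$, and we identify stumps that agree almost surely. Define
$$\bar h=1-h,\qquad d(h,h')=P(h\ne h')=\|h-h'\|^2,\qquad q(h)=\min(Eh,1-Eh).$$

- **A1.** Each $X_j$ is an unknown strictly increasing function of a standard normal variable. These normal variables are jointly Gaussian with an arbitrary unknown correlation matrix.
- **A2.** $f^*=E[Y\mid X]=a_0+\sum_i a_ih_i$ is a combination of at most $k\le np$ stumps, called the *jumps*, and $\sum_{i\ge1}|a_i|\le np$.
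- **A3.** $E(|Y|-L)_+^2\le n^{-2}$.

A3 fixes the scale of the response. It holds for large $n$ if $Y$ has bounded sub-Gaussian norm. Let $\bar Y$ be $Y$ clipped to $[-L,L]$.

We may take the jumps to be nonconstant, with no two equal or complementary. Let $\mathcal P=\{h_i,\bar h_i\}_i$, and set $a_{h_i}=a_i/2=-a_{\bar h_i}$. Then $f^*$ is a constant plus $\sum_{x\in\mathcal P}a_x\,x$. For $\gamma\le1$, the model is *$\gamma$-separated* if $d(x,z)\ge\gamma q(x)$ for all distinct $x,z\in\mathcal P$.

### 2.2 Algorithm

For $|u|<q(h)$, let $h^u$ be $h$ with its threshold moved so that $Eh^u=Eh-u$. Let $\kappa$ be the kernel of Lemma 1, which reproduces polynomials of degree $\nu=\lceil2\log_2(np)\rceil$, and let $\kappa_\sigma=\sigma^{-1}\kappa(\cdot/\sigma)$. For a function $\psi$ on stumps, define
$$D_\sigma\psi(h)=\psi(h)-\int\kappa_\sigma(u)\psi(h^u)\,du .$$

We apply this filter to $\Gamma(h)=E[f^*h]$. For the sample version $\hat D_\sigma(h)$, replace $\Gamma(h^{l/n})$ by the sample mean of $\bar Yh'$, where $h'$ is $h$ moved to contain $l$ fewer observations, and interpolate linearly. Like the gradient in FAST, this needs only cumulative sums in sorted order. Write $\hat d,\hat q$ for the sample versions of $d,q$.

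**Screening (first $n$ observations).** Start with $S=\{0,1\}$ and set $\tau=L^{C_3}/\sqrt n$. For each dyadic $\sigma\in[L/n,1]$:

1. Flag each stump $h$ with threshold at a sample value such that $\hat q(h)\ge C_2\sigma$ and $|\hat D_\sigma(h)|>\tau\sqrt\sigma/2$.
2. Keep a maximal set of flagged stumps that are at $\hat d$-distance at least $C_2\sigma$ from each other and from each other's complements.
3. Add the kept stumps and their complements to $S$.

**Paired Refitting (remaining observations).** Let $f_0$ be the least squares fit of $\bar Y$ on $S$. Given $f_t$, choose stumps $h,h'$ that maximize
$$|\langle\bar Y-f_t,h-h'\rangle_n|\,/\,\|h-h'\|_n .$$
Add both and refit to obtain $f_{t+1}$. Clip each fit to $[-L,L]$. Output the clipped fit $\hat f$ that minimizes mean squared training error plus $L^{C_5}t/n$ over $t\le n$.

SPAR takes $\mathrm{poly}(n,p)$ arithmetic operations and does not need to know $k$.

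### 2.3 Risk Analysis

**Theorem 1.** *Under A1–A3, for every integer $J\ge1$,*
$$E\|\hat f-f^*\|^2\le L^{CJ}\,\frac{k^{3/2+8/J}}n .$$
*If the model is $\gamma$-separated, then also $E\|\hat f-f^*\|^2\lesssim k/(n\sqrt\gamma)$.*

The proof has three parts. The first describes the screened set (appendix A).

**Proposition 1.** *Under A1–A3, the following hold with probability at least $1-1/n$.*

*(a) Every stump kept at scale $\sigma$ is within distance $C_1\sigma$ of $\mathcal P$, and $|S|\le CkL$.*

*(b) $|D_\sigma\Gamma(h)|\le\tau\sqrt\sigma$ for every stump $h$ and every dyadic $\sigma\le d(h,S)/C_4$.*

We measure the signal that screening misses by
$$B(S)=\max\Big\{\sum_{x\in\mathcal P}a_x\psi(x):\ \psi=0\text{ on }S,\ \ |\psi(x)-\psi(z)|\le\sqrt{d(x,z)}\text{ on }\mathcal P\cup S\Big\}.$$
By linear programming duality, there are $g\in\operatorname{span}S$ and $h_e,h_e'\in\mathcal P\cup S$ such that
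$$f^*=g+\sum_ec_e(h_e-h_e'),\qquad\sum_e|c_e|\,\|h_e-h_e'\|=B(S).\tag{1}$$
The second part is our main technical result (appendix B).

**Proposition 2.** *Assume A1, A2 and conclusion (b) of Proposition 1. Then $B(S)\le L^{CJ}k^{3/2+8/J}\tau$ for every integer $J\ge1$. Moreover, every $x\in\mathcal P$ satisfies*
$$|a_x|\sqrt{\min\{d(x,S),\,d(x,\mathcal P\setminus\{x\})\}}\lesssim\tau.\tag{2}$$

The third part handles refitting (appendix C).

**Proposition 3.** *Under A2 and A3, $E[\,\|\hat f-f^*\|^2\mid S\,]\lesssim B(S)/\sqrt n+|S|/n$.*

These propositions give the first claim of Theorem 1. The event on which Proposition 1 fails contributes only $O(L^2/n)$. For the second claim, note that $d(x,S)\le q(x)$. Separation and (2) then give $B(S)\le\sum_x|a_x|\sqrt{d(x,S)}\lesssim k\tau/\sqrt\gamma$.

### 2.4 Discussion

A heuristic explains the exponent. A staircase with $k$ steps of height $a$ and width $1/k$ passes the screen when $a/\sqrt k$ is about $\tau$. Its total height is then $k^{3/2}\tau$. Staircases on nearly dependent features can cancel each other's linear trends. Proposition 2 shows that no arrangement of jumps hides substantially more, including arrangements clustered at many scales across many features.

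## 3 Computational Limits

In *Gaussian sparse regression* with parameters $s,b\ge1$, we observe $X\sim N(0,\Sigma)$ in $\mathbb R^p$ and $Y=\beta^\top X+N(0,1)$. The covariance is unknown, and
$$\Sigma_{jj}\in[1/2,1],\qquad\|\beta\|_0\le s,\qquad\|\beta\|_\infty\le b,\qquad\beta^\top\Sigma\beta\le1 .$$
An algorithm *succeeds* if, with probability at least $0.9$, it returns a possibly randomized predictor within mean squared distance $0.01$ of $\beta^\top X$. The standard LASSO bound for this task is $O(s^2b^2\log p)$ samples.

**Theorem 2.** *Suppose that a polynomial-time estimator has risk at most $k^\alpha L^{O(1)}/n$ on every model satisfying A1–A3. It may be given $k$ and may output any predictor. Then an algorithm running in time $\mathrm{poly}(p,s,b)$ succeeds in Gaussian sparse regression with*
$$N=(s^{5/3}b^{4/3})^\alpha\log^{O(1)}(2psb)$$
*samples, whenever $N\le s^2b^2$. For $b=1$, the risk bound is needed only on $k^{-2/5}$-separated models.*

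The reduction (appendix D) replaces each linear term by a staircase and hides every step among noisy copies of its feature.

We use the following consequence of the assumption of Buhai, Ding and Tiegel [10]. They support it with low-degree and statistical query lower bounds.

**Negative-spike assumption.** Let $p=s^2$. Let $v\in\mathbb R^{p+1}$ have first entry $-(s+1)^{-1/2}$ and $s$ other entries $\pm(s+1)^{-1/2}$, with uniform positions and signs. Its remaining entries are zero. For fixed $\varepsilon>0$, no polynomial-time test distinguishes $N(0,I)$ from $N(0,I-\frac{s+1}{s+2}vv^\top)$ with probability $1-o(1)$ from $s^{2-\varepsilon}$ samples.

**Corollary 1.** *Under this assumption, no polynomial-time estimator has risk $k^\alpha L^{O(1)}/n$ with $\alpha<6/5$ on all $k^{-2/5}$-separated models satisfying A1–A3. On these models SPAR attains $\alpha=6/5$, and exhaustive search attains $\alpha=1$.*

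Since $4\alpha/3<2$ when $\alpha<3/2$, Theorem 2 also gives the following.

**Corollary 2.** *Suppose a polynomial-time estimator attains some $\alpha<3/2$ under A1–A3. Then there are $\varepsilon,K>0$ such that Gaussian sparse regression is solvable in polynomial time from $b^{2-\varepsilon}$ samples whenever $b\ge(2s\log 2p)^K$.*

We know of no such algorithm for arbitrary covariances. Corollary 2 is a barrier, however, and is not a lower bound under the negative-spike assumption. That assumption leaves the optimal exponent for unseparated models between $6/5$ and $3/2$.

## 4 Identifying Discontinuities

Liu and Mazumder [1] raise the possibility that an adversary adds correlated features to conceal a jump. Within Gaussian copulas, this attack fails against the screening stage. Let $\delta_i$ be the distance from $h_i$ to $\{0,1\}\cup\mathcal P\setminus\{h_i\}$.

**Theorem 3.** *Under A1–A3, the following hold with probability at least $1-1/n$. For every jump with $a_i^2\delta_i>L^C/n$, the set $S$ contains a nonconstant stump $h$ with*
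$$P(h\ne h_i)\le\frac{L^C}{na_i^2}.$$
*Conversely, each stump kept at scale $\sigma$ is within distance $C_1\sigma$ of a true jump or its complement.*

This follows from (2) and Proposition 1(a). Up to logarithms, it is the rate for a single change point in one known feature. A proxy can serve as $h$ only if it splits the population almost exactly as $h_i$ does.

**Conclusion:** Under a Gaussian copula, an ill-conditioned design does not prevent efficient estimation of a PCAM at rate $1/n$. It costs at most about $\sqrt k$ in prediction and only logarithmic factors in locating isolated jumps. Under the negative-spike assumption, a polynomial cost in prediction is unavoidable.

## A Screening

**Lemma 1.** *There is an even $C^1$ function $\kappa$, supported on $[-1,1]$, with $\|\kappa''\|_\infty\lesssim1$ and $\int\kappa f=f(0)$ for all polynomials $f$ of degree at most $\nu$.*

*Proof.* Give these polynomials the $L^2[-1,1]$ norm with weight $(1-u^2)^2$. By Markov's polynomial inequality, $|f|\ge\|f\|_\infty/2$ on an interval of length $c/\nu^2$. Hence $\|f\|_\infty$ is at most $C\nu^3$ times the weighted norm. The polynomial $f_0$ that represents evaluation at $0$ is therefore bounded by $C\nu^6$, and it is even by symmetry. Take $\kappa=(1-u^2)^2f_0$ and apply Markov's inequality twice. ∎

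### A.1 Local Coordinates

Every nonconstant stump has the form $1\{\langle w,G\rangle>t\}$, where $G\sim N(0,I_p)$ and $|w|=1$. Let $\phi,\Phi$ be the standard normal density and distribution function. For $y=(y_0,y')\in\mathbb R\times\mathbb R^p$, put
$$\pi y=y_0+\langle y',G\rangle,\qquad\|y\|_*=E|\pi y|\asymp|y|,\qquad e_0=(1,0).$$

**Lemma 2.** *Let $q=q(h_0)$ and $0<\ell\le cq$. The stumps within distance $\ell$ of $h_0$ have coordinates $y_h$ with $|y_h-y_z|\asymp d(h,z)$. If $h,h^u,z$ lie in this ball, then $y_{h^u}=y_h+u(1+O(\ell/q))e_0$ and*
$$d(h^u,z)-d(h,z)=\|y_h+ue_0-y_z\|_*-\|y_h-y_z\|_*+O(|u|\ell/q).\tag{3}$$

*Proof.* Write $h_0=1\{U>t_0\}$ with $U=\langle w_0,G\rangle$. Put $\phi_0=\phi(t_0)$ and $t_*=1+|t_0|$, so that $q\asymp\phi_0/t_*$.

A stump with $\langle w,w_0\rangle\le0$ is nonpositively correlated with $h_0$, so its distance from $h_0$ is at least $q$. Any other nonconstant stump equals $1\{U>t_0+\pi\xi_h\}$ for a unique $\xi_h$ with $\xi_h'\perp w_0$. Thus
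$$d(h,z)=E\Big|\int_{\pi\xi_h}^{\pi\xi_z}\phi(t_0+v)\,dv\Big|.$$
We have $|\phi(t_0+v)/\phi_0-1|\le Ct_*|v|e^{t_*|v|}$. By Cauchy–Schwarz,
$$d(h,z)=\phi_0\|\xi_h-\xi_z\|_*\,(1+O(t_*R))\quad\text{if }|\xi_h|,|\xi_z|\le R\le c/t_*.\tag{4}$$
The integral formula also shows that distance from $h_0$ increases along rays in $\xi$. Hence
$$d(h_0,h)\ge c\min(q,\phi_0|\xi_h|).\tag{5}$$
So (4) applies throughout the ball, with $t_*R=O(\ell/q)$. Set $y_h=\phi_0\xi_h$.

Moving the threshold adds a multiple $\upsilon e_0$ to $\xi_h$, and (4) gives $\phi_0\upsilon=u(1+O(\ell/q))$. The left side of (3) equals
$$E\int_{\pi\xi_h}^{\pi\xi_h+\upsilon}\operatorname{sign}(v-\pi\xi_z)\,\phi(t_0+v)\,dv.$$
Replacing $\phi(t_0+v)$ by $\phi_0$, and then $\phi_0\upsilon$ by $u$, proves (3). ∎

**Lemma 3.** *If $q(h)$, $d(h,z)$ and $d(h,\bar z)$ are all at least $C_1\sigma$, then $|D_\sigma[d(z,\cdot)](h)|\lesssim2^{-\nu}\sigma$.*

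*Proof.* Use the notation above with $h_0=h$. If $z$ is independent of $U$, then $d(z,h^u)$ is affine in $u$. Otherwise, complement $z$ if necessary so that $\xi=\xi_z$ is defined. By (4), $|\xi|\ge R:=cC_1\sigma/\phi_0$. We have
$$\frac{d}{du}d(z,h^u)=2\Phi\Big(\frac{v(u)-\xi_0}{|\xi'|}\Big)-1,\qquad\text{where }\Phi(t_0+v(u))=\Phi(t_0)+u .$$
On the complex disc $|v|\le c/t_*$, the function $\phi(t_0+v)$ is within $\phi_0/10$ of $\phi_0$. For large $C_1$, the inverse $v(u)$ is therefore analytic on $|u|\le2\sigma$, and $|v(u)|\le4\sigma/\phi_0\le R/4$ there.

If $\xi'=0$, the derivative above is constant. If $|\xi'|\ge R/2$, the argument of $\Phi$ has imaginary part at most $1/2$ in absolute value. In the remaining case $|\xi_0|\ge\sqrt3R/2$, so the argument satisfies $|\mathrm{Im}|\le|\mathrm{Re}|$. The function $\Phi$ is bounded on both regions. Cauchy's estimates now give a polynomial of degree $\nu$ within $C2^{-\nu}\sigma$ of $d(z,h^u)$ on $[-\sigma,\sigma]$. The filter annihilates this polynomial. ∎

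### A.2 Proof of Proposition 1

Apply Bernstein's inequality to stumps with thresholds at the quantiles $i/n$, and sandwich every other stump between two of these. With probability at least $1-1/n$, for all stumps $h,h'$,
$$|\hat d(h,h')-d(h,h')|+L^{-1}\big|(P_n-P)[\bar Y(h-h')]\big|\le C\sqrt{(d(h,h')+L/n)\,L/n}.$$
In particular, each of $d,\hat d$ is at most twice the other plus $CL/n$.

Let $\sigma\ge L/n$ and $\hat q(h)\ge C_2\sigma$. For large $C_2$, this gives $q(h)\ge C_1\sigma$. Moving $h$ by $|l|\le n\sigma+1$ observations produces $h^u$ with $|u-l/n|\le C\sqrt{\sigma L/n}$. The map $u\mapsto E[\bar Yh^u]$ is $L$-Lipschitz. By A3, its increments differ from those of $\Gamma(h^u)$ by at most $\sqrt{|u|}/n$. Therefore, for large $C_3$,
$$|\hat D_\sigma(h)-D_\sigma\Gamma(h)|\le\tau\sqrt\sigma/4.$$

Since $2E[zh]=Ez+Eh-d(z,h)$, we also have
$$D_\sigma\Gamma(h)=-\tfrac12\sum_{z\in\mathcal P}a_z\,D_\sigma[d(z,\cdot)](h).\tag{6}$$
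Moreover, $2^{-\nu}\sum|a_z|\le1/(np)$. By Lemma 3, a flagged stump must lie within $C_1\sigma$ of $\mathcal P$. For large $C_2$, two stumps kept at scale $\sigma$ cannot both be this close to the same pair $\{h_i,\bar h_i\}$. This proves (a).

For (b), first let $\sigma\ge L/n$ and take $C_4$ large. The sample stump with the same pattern as $h$ is tested. It is not flagged, since otherwise $\hat d(h,S)<C_2\sigma$. This gives the bound. If $\sigma<L/n$, the increment bounds alone give $|D_\sigma\Gamma(h)|\lesssim\sigma+\sqrt\sigma/n\lesssim\sqrt{\sigma/n}$. ∎

## B Proof of Proposition 2

We split a test function into local pieces and interpolate each piece at a few landmarks. The screening statistics control the interpolant. The remainder splits into pieces with fewer points, and we recurse.

Fix $2\le Q\le4k$ and $0<\theta\le c/Q$, and put $\eta=\theta^8$. The exponents hidden in $\lesssim$ do not depend on $Q$ or $\theta$. "Hölder" means Lipschitz with respect to $\sqrt d$. Write $\langle a,\psi\rangle=\sum_xa_x\psi(x)$.

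### B.1 Decomposition

For $U\subseteq\mathcal P$, let
$$\Delta_U(x)=\min\{\eta\,d(x,S),\ d(x,\mathcal P\setminus U)\}.$$
Let $N(U)$ be the maximum of $\langle a,\psi\rangle$ over 1-Hölder functions on $\mathcal P$ with $|\psi|\le\sqrt{\Delta_U}$. Then $B(S)\le\theta^{-4}N(\mathcal P)$.

We use the following result [12]. For each $\ell>0$, a metric space with at most $2k$ points has a random partition into sets of diameter at most $\ell$, in which each ball of radius $4\lambda$ lies in one part with probability at least $1/2$. Here
$$\lambda=\ell/(C\log4k).$$

An *atom* is a triple $(A,\ell,\psi)$ with the following properties.

- The nonempty set $A\subseteq\mathcal P$ has diameter at most $\ell$, and $\eta\,d(x,S)\ge\ell$ on $A$.
- The function $\psi$ is 1-Hölder on $\mathcal P$ and bounded by $\sqrt\ell$.
- $\psi(x)=0$ whenever $d(x,\mathcal P\setminus A)\le3\lambda$.

Let $\mu(m)$ be the supremum of $\langle a,\psi\rangle/|A|$ over atoms with $|A|\le m$, or zero if there are none. It is finite, and it vanishes for $m<1$.

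**Lemma 4.** *Suppose that for each $x\in U$, the open ball of radius $\Delta_U(x)$ about $x$ contains at most $m$ points of $\mathcal P$. Then $N(U)\lesssim|U|\,\mu(m)$.*

*Proof.* We follow the partition of unity method of [13]. Let $\psi$ be feasible for $N(U)$. For dyadic $\ell$, put
$$\vartheta_\ell=\big(1-|\log_2(\Delta_U/\ell)-4|\big)_+ .$$
These functions are $C/\ell$-Lipschitz, and they sum to one where $\Delta_U>0$. Randomly partition $U_\ell=\{4\ell\le\Delta_U\le64\ell\}$ at scale $\ell$. For each part $A$, set
$$\zeta_A(x)=\min\{1,(d(x,\mathcal P\setminus A)-3\lambda)_+/\lambda\}.$$

If $\vartheta_\ell(x)>0$, the $4\lambda$-ball about $x$ lies in $U_\ell$. Hence $\bar\zeta=E\sum_A\zeta_A$ is at least $1/2$ at $x$. The function $\bar\zeta$ is $2/\lambda$-Lipschitz, and
$$\psi=\sum_\ell E\sum_A\frac{\psi\,\vartheta_\ell\,\zeta_A}{\max(\bar\zeta,1/2)}.$$
Each summand is bounded by $C\sqrt\ell$ and has Hölder constant at most $C\sqrt{\ell/\lambda}\lesssim1$. It is thus a multiple, of size $\lesssim1$, of an atom on $A$. Each part lies in one of the balls in the hypothesis, so $|A|\le m$. Finally, $\sum_\ell|U_\ell|\le5|U|$. ∎

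### B.2 Local Energy

Fix an atom $(A,\ell,\psi)$. Since $q(x)\ge d(x,S)\ge\ell/\eta$ on $A$, Lemma 2 applies to a ball of radius $3\ell$ about a point of $A$. Its relative errors are $O(\eta)$. Define
$$\chi_1=\min\Big\{1,\frac{d(\cdot,\mathcal P\setminus A)}\lambda\Big\},\qquad\chi=\min\Big\{1,\frac{(d(\cdot,\mathcal P\setminus A)-2\lambda)_+}\lambda\Big\},\qquad b_x=\chi_1(x)a_x .$$
Then $\chi\psi=\psi$ and $\chi b=\chi a$.

For a function $g$ on $A$ or on a subset of $A$, let $[g]$ be the larger of its Hölder constant and $\sup|g|/\sqrt\ell$. If $|g|\le H$ and $g$ is $\Lambda$-Lipschitz, then
$$[g]\le\sqrt{2H\Lambda}+H/\sqrt\ell.\tag{7}$$
Multiplying by $\chi_1$ or $\chi$ and extending by zero increases $[\cdot]$ by a factor $\lesssim1$. Hence
$$M:=\max_{[g]\le1}\sum_{x\in A}b_xg(x)\lesssim N(A).$$
Set $r=\theta\ell$ and define
$$K(y)=\frac r2\,Ee^{-|\pi y|/r},\qquad\mathcal E=\sum_{x,z\in A}b_xb_z\,\chi(x)\chi(z)\,K(y_x-y_z).$$

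**Lemma 5.** $\mathcal E\lesssim\theta^{-2}\tau M+\theta^2M^2$.

*Proof.* Let $F(y)=\sum_zb_z\|y-y_z\|_*$. All convolutions below act in the direction $e_0$. Put $F_\sigma=F-\kappa_\sigma*F$. By (7),
$$|F(y)-F(\tilde y)|\le CM\big(\sqrt\rho+\rho/\sqrt\ell\big),\qquad\rho=|y-\tilde y|.\tag{8}$$
Let $A_0=\{\chi>0\}$, and let $\lambda_0$ be the largest dyadic number not exceeding $\lambda/(C_1+2)$.

*Step 1: screening bounds $F_\sigma$.* Let $x\in A_0$ and $|u|\le\lambda_0$, and let $\sigma\le\lambda_0$ be dyadic. Then $y_x+ue_0=y_h$ for a stump $h$ within distance $2\lambda_0$ of $x$.

In (6), split $a_z$ using the weights $\chi_1(z)$, $\chi_1(\bar z)$ and $1-\chi_1(z)-\chi_1(\bar z)$. The first two parts contribute equally, because $a_{\bar z}=-a_z$ and $d(\bar z,\cdot)=1-d(z,\cdot)$. At most one of $z,\bar z$ lies in $A$. So if the third weight is nonzero, then $\chi_1(z)<1$ and $\chi_1(\bar z)<1$. Both points are then at distance at least $\lambda-2\lambda_0\ge C_1\sigma$ from $h$. Lemma 3 and Proposition 1(b) give
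$$\Big|D_\sigma\Big[\sum_zb_z\,d(z,\cdot)\Big](h)\Big|\lesssim\tau\sqrt\sigma .$$

For shifts of size at most $\sigma$, the error in (3) is bounded by $C\eta\sigma$ and is $C$-Lipschitz in $z$. By (7),
$$|F_\sigma(y_x+ue_0)|\lesssim(\tau+\theta^4M)\sqrt\sigma.\tag{9}$$

*Step 2: comparison across features.* We claim that, for $|u|\le\lambda_0$,
$$[\,x\mapsto F_{\lambda_0}(y_x+ue_0)\,]\lesssim\theta^{-2}\tau+\theta^2M\quad\text{on }A_0.\tag{10}$$
The supremum is covered by (9). Take two shifted points $y,\tilde y$ at distance $\rho$, and let $\sigma$ be the largest dyadic number not exceeding $\min(\lambda_0,\rho\theta^{-4})$. By (9),
$$|F_\sigma(y)-F_\sigma(\tilde y)|\lesssim(\theta^{-2}\tau+\theta^2M)\sqrt\rho .$$
This suffices if $\sigma=\lambda_0$. Otherwise, write
$$(F_{\lambda_0}-F_\sigma)(y)=\sum_zb_z\,E\,\omega(\pi(y-y_z)),\qquad\omega=(\kappa_\sigma-\kappa_{\lambda_0})*|\cdot| .$$
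Here $|\omega'|\lesssim1$ and $|\omega''|\lesssim1/\sigma$. As a function of $z$, the difference of these expectations at $y$ and $\tilde y$ has supremum $\lesssim\rho$ and Lipschitz constant $\lesssim\rho/\sigma$. By (7), it contributes $\lesssim M\rho/\sqrt\sigma\lesssim\theta^2M\sqrt\rho$. This proves (10).

*Step 3: the potential.* Let $g_r(u)=e^{-|u|/r}/(2r)$. We have $(g_r*|\cdot|)(u)=|u|+re^{-|u|/r}$ and $g_r-\delta_0=r^2g_r''$. Therefore
$$V:=\sum_zb_zK(\cdot-y_z)=\tfrac12(g_r-\delta_0)*F=\tfrac12r^2\,\kappa_{\lambda_0}''*g_r*F+\tfrac12(g_r-\delta_0)*F_{\lambda_0}.$$
The kernel $\kappa_{\lambda_0}''$ has integral zero and $L^1$ norm $\lesssim\ell^{-2}$. By (8), the first term has $[\cdot]\lesssim\theta^2M$.

In the second term, (10) handles shifts with $|u|\le\lambda_0$. The other shifts have total weight $e^{-\lambda_0/r}\le(r/\lambda_0)^2\lesssim\theta^2$, and each has $[\cdot]\lesssim M$ by (8). Thus $[V]\lesssim\theta^{-2}\tau+\theta^2M$ on $A_0$.

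*Step 4: localization.* By symmetry of $K$,
$$\mathcal E=\sum_xb_x\chi(x)^2V(y_x)-\tfrac12\sum_{x,z}b_xb_z\,(\chi(x)-\chi(z))^2K(y_x-y_z).$$
Step 3 gives the required bound on the first sum.

For the second, let $\varphi(u,v)=v^{-1}\phi(u/v)$. For $v>0$, we have $\varphi\le C/|(u,v)|$ and $|\nabla\varphi|\le C/|(u,v)|^2$. The density $g_r$ is a mixture of $N(0,2r^2T)$ with $T\sim\mathrm{Exp}(1)$, so
$$K(y)=r^2\,E\,\varphi\big(y_0,\sqrt{|y'|^2+2r^2T}\big).$$
Hence $K(y)\le Cr^2/|y|$ and $|\nabla K(y)|\le Cr^2/|y|^2$.

Extend $\chi$ to a $C/\lambda$-Lipschitz function on the coordinate space. By the product rule, $(\chi(x)-\chi(z))^2K(y_x-y_z)$ is Lipschitz in each variable with constant $Cr^2/\lambda^2\lesssim\theta^2$. It vanishes on the diagonal. By (7), its sum against $b_z$ is a function of $x$ with $[\cdot]\lesssim\theta^2M$. The second sum is therefore $\lesssim\theta^2M^2$ in absolute value. ∎

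### B.3 Interpolation

The next lemma interpolates after a random projection, an idea from [14].

**Lemma 6.** *Let $\mathcal R\subseteq A$ be nonempty, with $|\mathcal R|\le Q':=1+Q\log2k$. There is a function $\tilde\psi$ on $A$ that equals $\psi$ on $\mathcal R$ and satisfies*
$$[\tilde\psi]\lesssim\theta^{-1/2},\qquad|\langle a,\chi\tilde\psi\rangle|\lesssim\sqrt{Q\mathcal E/\theta}.$$

*Proof.* The bound on $\varphi$ gives $P(|\pi y|\le t|y|)\le Ct$ for $y\ne0$. Write $\pi_x=\pi y_x$ and
$$W_{xz}=|y_x-y_z|/|\pi_x-\pi_z| .$$
Truncate these ratios at $CQ'^2$, and apply a union bound and Markov's inequality. This gives an event $\Omega$ of probability at least $1/2$ on which $\sum_{x\ne z\in\mathcal R}W_{xz}\lesssim Q^2$.

Let $\Psi:\mathbb R\to\mathbb R$ linearly interpolate the values $\psi(x)$ at the points $\pi_x$, $x\in\mathcal R$, and be constant beyond the extreme points. Define
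$$H(u)=\Psi(u)\Big(1-\min_{x\in\mathcal R}|u-\pi_x|/r\Big)_+,\qquad\tilde\psi(x)=E[H(\pi_x)\mid\Omega].$$
Then $\tilde\psi=\psi$ on $\mathcal R$, and $|\tilde\psi|\le\sqrt\ell$. On $\Omega$,
$$\int(H'^2+r^{-2}H^2)\le C\sum_{x\ne z\in\mathcal R}W_{xz}+CQ'\ell/r\lesssim Q/\theta .$$
This Sobolev norm has reproducing kernel $\frac r2e^{-|u-v|/r}$. Applying Cauchy–Schwarz in the Sobolev space, and then over $G$, proves the second bound.

For the Hölder bound, let $W_x=\max_{i\in\mathcal R\setminus\{x\}}W_{xi}$, with an empty maximum equal to zero. Suppose $\pi_x$ lies between consecutive nodes $\pi_i\le\pi_j$. Then $|y_i-y_j|\le W_x(\pi_j-\pi_i)$, so
$$|\Psi(u)-\Psi(\pi_x)|\le C\sqrt{W_x|u-\pi_x|}\quad\text{on }[\pi_i,\pi_j].$$
If there are nodes between $\pi_x$ and $\pi_z$, let $\pi_i$ be the one nearest $\pi_x$ and $\pi_j$ the one nearest $\pi_z$. Then $|y_i-y_j|\le|y_x-y_z|+(W_x+W_z)|\pi_x-\pi_z|$. Including the cutoff in $H$, we obtain in all cases
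$$|H(\pi_x)-H(\pi_z)|\le C\sqrt{|y_x-y_z|}+C\sqrt{(W_x+W_z+\theta^{-1})\,|\pi_x-\pi_z|}.$$

Since $P(W_x>t)\le CQ'/t$, Hölder's inequality gives
$$E\sqrt{W_x|\pi_x-\pi_z|}\le(EW_x^{2/3})^{3/4}\,(E|\pi_x-\pi_z|^2)^{1/4}\le C\sqrt{Q'|y_x-y_z|}.$$
Conditioning on $\Omega$ costs a factor of two, and $Q\le1/\theta$. This proves the first bound. ∎

### B.4 Recursion

Take an atom with $m/Q<|A|\le m$. For each $x\in A$, consider its $\lceil m/Q\rceil$ nearest points in $A$, including $x$. The greedy hitting set algorithm finds a set $\mathcal R$ of at most $Q'$ points that meets all these neighborhoods. Any ball centered in $A$ and contained in $A\setminus\mathcal R$ then has fewer than $m/Q$ points. By Lemma 4,
$$M\lesssim|A|\,\mu(m),\qquad N(A\setminus\mathcal R)\lesssim|A|\,\mu(m/Q).$$

Take $\tilde\psi$ from Lemma 6. The remainder $\psi-\chi\tilde\psi$ vanishes off $A\setminus\mathcal R$, so
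$$\langle a,\psi-\chi\tilde\psi\rangle\lesssim\theta^{-1/2}N(A\setminus\mathcal R).$$
Lemma 5 gives $\sqrt{\mathcal E}\lesssim\theta M+\theta^{-3}\tau$. Atoms with $|A|\le m/Q$ are already covered by $\mu(m/Q)$. Combining these bounds,
$$\mu(m)\le L^C\Big(\sqrt{Q\theta}\,\mu(m)+\theta^{-1/2}\mu(m/Q)+\theta^{-4}\tau\Big).$$
Choose $\theta=1/(QL^{C'})$, with $C'$ large enough that the first coefficient is at most $1/2$. Then
$$\mu(m)\lesssim\sqrt Q\,\mu(m/Q)+Q^4\tau.\tag{11}$$

Take $Q=2(2k)^{1/J}$ and iterate $J$ times. This gives $\mu(2k)\le L^{CJ}\sqrt k\,Q^4\tau$. By Lemma 4,
$$B(S)\le\theta^{-4}N(\mathcal P)\lesssim Q^4k\,\mu(2k)\le L^{CJ}k^{3/2+8/J}\tau.$$

For (2), take $Q=2$, so that $1/\eta\lesssim1$. Then (11) gives $\mu(1)\lesssim\tau$, and Lemma 4 gives $|a_x|\sqrt{\Delta_{\{x\}}(x)}=N(\{x\})\lesssim\tau$. ∎

## C Proof of Proposition 3

We follow [8]. Fix $S$ and the representation (1), and let $B_n=\sum_e|c_e|\,\|h_e-h_e'\|_n$. By Minkowski's inequality, $EB_n^2\le B(S)^2$.

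Let $R_t=\bar Y-f_t$, let $\rho_t$ be the greedy score at step $t$, and put $A_t=\|R_t\|_n^2-\|\bar Y-f^*\|_n^2$. Since $R_t$ is orthogonal to $f_t$ and to $g$,
$$\|R_t\|_n^2=\langle R_t,\bar Y-f^*\rangle_n+\langle R_t,f^*-g\rangle_n\le\tfrac12\|R_t\|_n^2+\tfrac12\|\bar Y-f^*\|_n^2+B_n\rho_t .$$
Thus $A_t\le2B_n\rho_t$. Also $A_{t+1}\le A_t-\rho_t^2$. While $A_t$ stays positive, $1/A_t$ therefore grows by at least $1/(4B_n^2)$ per step. Hence $A_t\le4B_n^2/t$.

Let $\bar f=E[\bar Y\mid X]$, so that $\|\bar f-f^*\|\le1/n$. We use the standard excess risk inequality for bounded regression [15, Theorem 11.4]. With probability at least $1-1/n$, for all $K$ and all clipped PCAMs $f$ with at most $K$ jumps,
$$\|f-\bar f\|^2\le2\big(\|\bar Y-f\|_n^2-\|\bar Y-\bar f\|_n^2\big)+L^{C_5}(K+1)/n.\tag{12}$$
The required empirical $L^1$ entropy at radius $1/\mathrm{poly}(np)$ is $O((K+1)L)$. Indeed, stumps have at most $2p(n+1)$ sample patterns, and each clipped span has pseudo-dimension at most $K+1$.

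Clipping does not increase training error. The absolute difference between $\|\bar Y-f^*\|_n^2$ and $\|\bar Y-\bar f\|_n^2$ has expectation $O(L/n)$. So (12) and the selection rule give, for every $1\le t\le n$,
$$E[\,\|\hat f-f^*\|^2\mid S\,]\lesssim B(S)^2/t+(t+|S|)/n .$$
Take $t=1+\lfloor B(S)\sqrt n\rfloor$. If this exceeds $n$, the trivial bound $O(L^2)$ suffices. ∎

Inequality (12) also shows that exhaustive least squares over $k$ jumps, followed by clipping, has risk $\lesssim k/n$.

## D Lower Bounds

### D.1 Proof of Theorem 2

**Construction.** Let $\Lambda=C\log(2psb)$ with $C$ large, and set
$$\delta=(s^2b^4)^{-1/3}\Lambda^{-2},\qquad\rho=\delta\sqrt\Lambda,\qquad\epsilon=b\delta,\qquad k=\lceil s^{5/3}b^{4/3}\Lambda^5\rceil,\qquad m=\lceil Ck^2\rceil .$$
Let $t_i$ range over the odd multiples of $\delta/2$ in $[-\Lambda,\Lambda]$. Given $N=2n\le s^2b^2$ linear regression samples, append the features
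$$X_{jil}=X_j+\rho Z_{jil},\qquad l=1,\dots,m,$$
where the $Z_{jil}$ are independent standard normals. Run the PCAM estimator on the enlarged data. At prediction time, generate the added features in the same way.

For a choice of indices $\iota=(\iota_{ji})$, define a PCAM with at most $k$ jumps:
$$f_\iota=\sum_{j,i}\beta_j\delta\,\big(1\{X_{ji\iota_{ji}}>t_i\}-\tfrac12\big)=g(X)+\sum_{j,i}W_{ji}.$$
Here $X$ denotes the original features, $g=E[f_\iota\mid X]$, and the $W_{ji}$ are centered and independent given $X$.

For $|x|\le\Lambda-1$, the sum $\delta\sum_i(1\{x>t_i\}-\frac12)$ rounds $x$ to a multiple of $\delta$. The rounding error is a mean-zero sawtooth of period $\delta$. Gaussian smoothing at scale $\rho$ multiplies its $l$-th Fourier coefficient by $e^{-2\pi^2l^2\Lambda}$. Including the Gaussian tails,
$$\|g-\beta^\top X\|\le Csb\,e^{-\Lambda}\le c\,(sb)^{-5}.\tag{13}$$

Let $v_{ji}=\operatorname{Var}(W_{ji}\mid X)$ and $v=\sum v_{ji}$. Bounding $\Phi(1-\Phi)$ by a Gaussian tail gives
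$$|W_{ji}|\le\epsilon,\qquad EW_{ji}^2\le C\epsilon^2\rho,\qquad v\le Cs\epsilon^2\sqrt\Lambda .$$
By the choice of $\delta$,
$$\epsilon,\quad v,\quad N\,EW_{ji}^2,\quad\sqrt N\,\epsilon v\quad\text{are all at most }C/\Lambda.\tag{14}$$

Let $P_\iota$ be the model on the enlarged features with $Y=f_\iota+N(0,1-v(X))$. It satisfies A1 and A2. It satisfies A3 by (13), Gaussian tail bounds, and Bernstein's inequality for $\sum W_{ji}$.

Distinct jumps lie on features whose correlation is at most $1/(1+\rho^2)$ in absolute value. In (5) this gives $|\xi'|\ge\rho$, so the model is $c\rho$-separated. When $b=1$, we have $c\rho\ge\delta\ge k^{-2/5}$.

**Indistinguishability.** Choose $\iota$ uniformly. We show that $E_\iota P_\iota^{\otimes N}$ is within total variation $0.05$ of the law of the enlarged linear data. Split off an independent $N(0,1/2)$ part $\xi$ of the noise, and condition on the original features.

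*First, detach the steps from the added features.* This is Wyner's soft covering argument. Fix $(j,i)$ with $\beta_j\neq0$. The $m$ choices of $\iota_{ji}$ give independent, identically distributed vectors $W^{(1)},\dots,W^{(m)}\in\mathbb R^N$. Given the added features, $W^{(\iota_{ji})}+\xi$ has density
$$\varphi_m=\frac1m\sum_l\varphi_0(\cdot-W^{(l)}),$$
where $\varphi_0$ is the density of $N(0,I_N/2)$. With a fresh copy of $W$, the density would be $E\varphi_m$. By Cauchy–Schwarz,
$$\big(E\|\varphi_m-E\varphi_m\|_1\big)^2\le E\int\frac{(\varphi_m-E\varphi_m)^2}{\varphi_0}\le\frac1mEe^{2|W^{(1)}|^2}.$$
Averaged over the original features, the last expectation is at most $(1+4EW_{ji}^2)^N\le2$. The other terms of $Y$ are conditionally independent of these variables. We can therefore replace the $W_{ji}$ by fresh copies one at a time, at total cost at most $k/\sqrt m$.

*Second, replace each fresh copy by a Gaussian.* This is Lindeberg's method in Hellinger distance. Consider one observation, and let $Z\sim N(0,v_{ji})$. The density of $Z+\xi$ is at least a constant times that of $\xi$. Expanding in Hermite polynomials, the squared Hellinger distance between $W_{ji}+\xi$ and $Z+\xi$ is at most
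$$C\sum_{l\ge3}\frac{2^l}{l!}\,(EW_{ji}^l-EZ^l)^2\le C\epsilon^2v_{ji}^2 .$$
Here the moments are conditional on $X$, and both are at most $\sqrt{l!}\,\epsilon^{l-2}v_{ji}$ in absolute value.

Hellinger distance is a metric and decreases under convolution. All the replacements therefore cost at most $C\epsilon v$ per observation. For $N$ observations, they cost at most $C\sqrt N\epsilon\sup v$ in total variation. This is small by (14).

*Third, correct the mean.* We now have $Y=g(X)+N(0,1)$. By (13), replacing $g$ with $\beta^\top X$ costs at most $\sqrt N\|g-\beta^\top X\|$, which is also small.

**Conclusion.** Take $n=k^\alpha\log^{O(1)}(2psb)$ large enough that the assumed risk is at most $10^{-4}$. Under each $P_\iota$, Markov's inequality gives $\|\hat f-f_\iota\|^2\le0.002$ with probability at least $0.95$. By (13) and (14), this implies $\|\hat f-\beta^\top X\|^2\le0.01$. The last event does not involve $\iota$. It therefore has probability at least $0.9$ under the linear data. ∎

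### D.2 Proof of Corollary 1

As in [10, 11], let $Y$ be $\sqrt2$ times the first coordinate, and let $X$ be the remaining coordinates. Under the spike, the precision matrix is $I+(s+1)vv^\top$. Hence $(X,Y)$ is a Gaussian sparse regression instance with $b=1$ and nonzero coefficients $\pm1/\sqrt2$. Under the null, $Y\sim N(0,2)$ is independent of $X$.

If $\alpha<6/5$, Theorem 2 gives an algorithm that uses $s^{2-\Omega(1)}$ samples. Run it $\lceil\log s\rceil$ times on fresh data, and clip each predictor to $[-10,10]$. Under the spike, with probability $1-o(1)$, some predictor has mean squared error below $1.1$. Under the null, every predictor has mean squared error at least $2$. A validation sample of size $\lceil\log^2s\rceil$ separates the two cases with probability $1-o(1)$. This contradicts the assumption.

The upper bounds follow from Theorem 1 with $\gamma=k^{-2/5}$ and from (12). ∎
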